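# Adaptive Sampling for Coarse Ranking at the Kullback–Leibler Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** In active coarse ranking, $K$ items with Bernoulli rewards are sorted into clusters of given sizes, with tolerance $\epsilon$ and failure probability $\delta$. Katariya et al. (2018) bounded the sample complexity from above using Chernoff information and, for $\epsilon=0$, from below using KL-divergences. They left the gap open. We show that with many items the KL-divergence is the right measure, and we find the leading constant. One algorithm replaces the Chernoff distances in their upper bound by the KL distances of their lower bound, with leading constant one at moderate confidence. A second also exploits the tolerance, at every confidence level. A new lower bound shows that both are optimal to first order on broad classes of instances.

## 1 Introduction

Coarse ranking asks for the $\kappa_1$ items with the largest means, then the next $\kappa_2-\kappa_1$, and so on through $c$ clusters. Katariya et al. (2018) proposed it for large collections rated by people, where a full ordering is too expensive. With probability $1-\delta$, their algorithm LUCBRank uses at most

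$$2C_0(\alpha)H^*\log\frac{k_1K(2H^*)^\alpha}{\delta}\quad\text{samples, where}\quad H^*=\sum_a\frac1{\max(\Delta^*(a),\epsilon^2/2)}. \tag{1}$$

Here $\alpha>1$ and $k_1$ are parameters, and $\Delta^*(a)$ is the Chernoff information between item $a$ and the nearest cluster boundary. For $\epsilon=0$ they prove that $\sum_a\log(1/(2.4\delta))/\Delta^{\rm KL}(a)$ samples are needed in expectation, where $\Delta^{\rm KL}(a)$ is the KL-divergence to the nearest item of another cluster. The gap between these bounds is their first open question.

This paper makes three contributions.

First, we give an algorithm that recovers (1) up to a universal constant and the cost of the initial pulls. When the means stay away from $0$ and $1$, $\log(c/\delta)=o(\log K)$, and $H^*$ is, say, polynomial in $K$, it uses only

$$(1+o(1))\sum_a\frac{\log(K/\delta)}{\max(\Delta^{\rm KL}(a),\epsilon^2/2)}$$

samples (Theorem 2).

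Second, for fixed $\epsilon>0$ we give an algorithm whose cost, uniformly in $\delta$ and in the boundaries, is governed by

$$V_\epsilon(\delta)=\sum_a\ \sup_x\ \frac{\log(\nu(x)/\delta)}{d(p_a,x)}.$$

Here $d$ is the KL-divergence and $x$ runs over the means not tolerated in the cluster of $a$. The number $\nu(x)-1$ counts the items that are not tolerated there and lie between that cluster and $x$ (Theorem 3).

Third, we prove a lower bound in terms of the same quantity, again with constant one (Theorem 4). Corollary 1 gives conditions under which the bounds meet. One consequence is that the worst-case cost of sorting into fixed quantiles is $(1+O(\epsilon^2)+o(1))\frac{K}{2\epsilon^2}\log\frac K\delta$.

### 1.1 Ranking using Pairwise Comparisons

A duel against a uniformly random opponent is a Bernoulli sample whose mean is the Borda score. As in Katariya et al. (2018), our upper bounds therefore apply to ranking by Borda scores. The lower bound concerns direct feedback only.

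## 2 Related Work

### 2.1 Coarse Ranking

Heckel et al. (2016) study coarse ranking from comparisons without tolerance, and Karpov and Zhang (2020) study it with few rounds of adaptivity. Neither determines the leading constant.

For two clusters and $\epsilon=0$, Simchowitz et al. (2017) and Chen et al. (2017) prove Gaussian lower bounds of the same shape as $V$, up to a constant factor. The algorithm of Chen et al. matches these up to doubly logarithmic factors. The quantity $V$ is a counterpart of theirs with tolerance, several boundaries and the exact constant. Our lower bound uses a device of Chen et al., which is to move one arm into a group of nearly equal arms and then appeal to symmetry.

### 2.2 Relation to Bandits

For a fixed instance and $\delta\to0$, the optimal expected cost is known (Garivier and Kaufmann, 2016; Degenne and Koolen, 2019). Poiani et al. (2025) give finite-confidence bounds for the same algorithms. That limit does not see the term in $\log K$, which dominates for large collections. For the best Gaussian arm, the instance-wise cost is now known up to constant factors (Aronow et al., 2026; Yao et al., 2026).

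Exact constants with many arms are known in special cases. Hassidim et al. (2020) find an $\epsilon$-best arm with a worst-case cost approaching $\frac K{2\epsilon^2}\log\frac1\delta$, and match this among elimination algorithms. We borrow their idea of sampling a negligible fraction of the arms heavily. Wang et al. (2024) and Gu et al. (2025) obtain KL rates for threshold functions of noisy bits, where the means take two known values.

Our first algorithm builds on the LUCB rule (Kalyanakrishnan et al., 2012; Kaufmann and Kalyanakrishnan, 2013). Unequal confidence levels appear in LUCB++ (Simchowitz et al., 2017) and in lil-KLUCB (Tánczos et al., 2017), whose bound is in terms of Chernoff information.

## 3 Motivation

This section is informal. Chernoff information enters (1) because the analysis allows every empirical mean to be as wrong as the union bound permits. In fact few arms are that wrong. A typical arm $a$ excludes a value $x$ after about $\log(K/\delta)/d(p_a,x)$ pulls.

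It then matters which $x$ has to be excluded. LUCBRank makes the intervals on the two sides of a boundary nearly disjoint. But a single fixed arm, such as the one of rank $\kappa_i$, needs no union bound over $K$ arms. Its interval can be much narrower, so each side need only exclude the nearest mean on the other side.

Similarly, when many arms lie near a boundary, a short survey locates it. An arm then has to exclude only the values a full $\epsilon$ beyond the boundary, and the union bound has to cover only the arms that really have such values.

## 4 Setting

Arm $a$ has Bernoulli rewards with mean $p_a$. We number the arms so that $p_1\ge\dots\ge p_K$; the algorithm does not know this numbering. The boundaries are $0=\kappa_0<\kappa_1<\dots<\kappa_c=K$ with $c\ge2$, and $g(j)=\min\{i:j\le\kappa_i\}$ is the cluster of rank $j$. Let $\epsilon\in[0,1)$ and $\delta\in(0,1)$.

The values *forbidden* in cluster $i$ form the set $\Phi_i(\epsilon)=\Phi_i^-(\epsilon)\cup\Phi_i^+(\epsilon)$, where

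$$\Phi_i^-(\epsilon)=\{x\in[0,1]:x<p_{\kappa_i}-\epsilon\},\qquad \Phi_i^+(\epsilon)=\{x\in[0,1]:x>p_{\kappa_{i-1}+1}+\epsilon\},$$

except that $\Phi_c^-$ and $\Phi_1^+$ are empty. A ranking is *correct* if no arm is placed in a cluster where its mean is forbidden. This is the criterion of Katariya et al.

An algorithm is $(\epsilon,\delta)$-PAC if on every instance it stops with a correct ranking with probability at least $1-\delta$. For $\epsilon=0$ we consider only instances with $p_{\kappa_i}>p_{\kappa_i+1}$ for all $i<c$. The total number of samples is $\tau$.

Write $d$ for the Bernoulli KL-divergence. The Chernoff information is $d^*(x,y)=d(z,x)$, where $z$ solves $d(z,x)=d(z,y)$. In (1), $\Delta^*(a)=\min_i d^*(p_a,b_i)$ for any fixed points $b_i\in[p_{\kappa_i+1},p_{\kappa_i}]$. Put

$$\Delta^{\rm KL}(a)=\min_{b:\,g(b)\ne g(a)}d(p_a,p_b),\qquad H^{\rm KL}=\sum_a\frac1{\max(\Delta^{\rm KL}(a),\epsilon^2/2)},$$

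$$\Lambda=\log\frac{4K}\delta,\qquad \ell=\log\frac{4c}\delta .$$

## 5 Algorithms

Let $N_a$ and $\hat p_a$ be the current sample count and empirical mean of arm $a$. A subscript $(j)$ denotes the $j$th largest entry of a list. The confidence interval at level $u\geq0$ is

$$\mathcal I_a(u)=\{x:N_a\,d(\hat p_a,x)\le\beta_u(N_a)\},$$

where

$$\beta_u(n)=(1+1/\Lambda)(u+\phi(n)),\qquad\phi(n)=2\log(3+3\Lambda\log n).$$

### 5.1 PivotRank

Each arm has a *wide* interval $[L_a,U_a]=\mathcal I_a(\Lambda)$ and a *narrow* interval $[L'_a,U'_a]=\mathcal I_a(\ell)$. Sort the arms by empirical mean, let $J_i$ be the first $\kappa_i$ of them, and put

$$x_i=\min_{a\in J_i}L_a,\quad x'_i=\min_{a\in J_i}L'_a,\quad y_i=\max_{a\notin J_i}U_a,\quad y'_i=\max_{a\notin J_i}U'_a.$$

The *upper side* of boundary $i<c$ is open if $y_i-x_i>\epsilon$ and $x_i\le y'_i$. Its *lower side* is open if $y_i-x_i>\epsilon$ and $y_i\ge x'_i$.

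**Algorithm 1 (PivotRank).** Let $k=\lceil(\Lambda/\ell)^{1/4}\rceil$ and pull each arm once. While some boundary $i$ has an open side, perform the following round.

1. Select its open side. If both are open, select the upper side if $d(\hat p_{(\kappa_i)},x_i)\ge d(\hat p_{(\kappa_i+1)},y_i)$, and the lower side otherwise.
2. For the upper side, the *main arm* is one attaining $x_i$ and the *helper* is one attaining $y'_i$. For the lower side, they attain $y_i$ and $x'_i$ respectively.
3. Pull the main arm. Pull the helper only if the number of rounds in which it has been the helper is now a multiple of $k$.

When no side is open, return the arms sorted by empirical mean.

### 5.2 SurveyRank

This algorithm is for $\epsilon>0$. It has small parameters $r$ and $\theta$, with $1/r$ an integer. Put

$$m=\lceil\theta K\rceil,\quad m_0=\lceil2/(r^2\theta)\rceil,\quad n_0=\lceil\theta\Lambda\rceil,\quad n_1=\lceil\Lambda/r^2\rceil.$$

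An arm is *measured* once it has been pulled $n_1$ times in total.

**Algorithm 2 (SurveyRank).**

1. Pull every arm $n_0$ times and call the empirical means $z_a$. Sorting them gives each arm a *survey rank*.
2. Measure the first $2m$ and the last $2m$ arms in this order. Also measure each arm $a$ for which fewer than $2m$ of the $z_b$ lie within $r$ of $z_a$. With $z'_b$ the empirical means after this step, define
$$\hat\nu(x)=2m_0+2\,\#\{b:|z'_b-x|\le2r\},\qquad u(x)=\log\frac{2\hat\nu(x)}{r\delta}.$$
3. For each remaining arm $a$, of survey rank $j$, put $i=g(j-m)$ and $i'=g(j+m)-1$. Let $F_a\subseteq[0,1]$ consist of all $x\le z_{(\kappa_i-m)}-\epsilon+3r$ (if $i<c$) and all $x\ge z_{(\kappa_{i'}+1+m)}+\epsilon-3r$ (if $i'\ge1$). Pull $a$ until it is measured or $x\notin\mathcal I_a(u(x))$ for every $x\in F_a$.
4. Put $v_a=\hat p_a$ if $a$ is measured and $|\hat p_a-z_a|>2r$, and $v_a=z_a$ otherwise. Return the arms sorted by $v_a$, breaking ties by survey rank.

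## 6 Analysis

All proofs are in the Appendix.

### 6.1 PAC Guarantee

**Theorem 1.** *PivotRank is $(\epsilon,\delta)$-PAC. So is SurveyRank if $6r\le\epsilon$, $\theta\le1/2$, and $K$ exceeds a constant depending only on $r$ and $\theta$.*

### 6.2 Sample Complexity

**Theorem 2.** *Let $\lambda=\log\log(32(H^*+K)/\delta)$. With probability at least $1-\delta$, PivotRank is correct and satisfies the following.*

*(a) For a universal constant $C$, we have $\tau\le C(H^*+K)(\Lambda+\lambda^2)$.*

*(b) If all means lie in $[1/B,1-1/B]$, then for a constant $C_B$ depending only on $B$,*

$$\tau\le H^{\rm KL}\Big(\Lambda+C_B(\Lambda/\ell)^{3/4}(\ell+\lambda)\Big).$$

Next we define $V$ precisely. For $x\in\Phi_i^-(\epsilon)$ let $\nu_i(x)=1+\#\{b:p_b\in\Phi_i^-(\epsilon),\ p_b\ge x\}$. For $x\in\Phi_i^+(\epsilon)$ let $\nu_i(x)=1+\#\{b:p_b\in\Phi_i^+(\epsilon),\ p_b\le x\}$. Then

$$V_\epsilon(\delta)=\sum_{a=1}^K\ \sup_{x\in\Phi_{g(a)}(\epsilon)}\frac{\log(\nu_{g(a)}(x)/\delta)}{d(p_a,x)}. \tag{2}$$

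An empty supremum is $0$, and we set $V_\epsilon=\infty$ for $\epsilon\le0$. The quantity $V_\epsilon$ is nonincreasing in $\epsilon$, and for $\epsilon>0$ it is at most $K\Lambda/(2\epsilon^2)$.

Two numbers describe the instance near its boundaries. With $s=\lfloor\eta K\rfloor$ and indices clipped to $[1,K]$, they are

$$\omega_\eta=\max_{i<c}\max\big(p_{\kappa_i-s}-p_{\kappa_i},\ p_{\kappa_i+1}-p_{\kappa_i+1+s}\big),\qquad\gamma=\max_{i<c}\,(p_{\kappa_i}-p_{\kappa_i+1}).$$

Thus $\omega_\eta$ is the spread of the means on one side of a boundary, and $\gamma$ is the gap across it.

**Theorem 3.** *For all $\epsilon,\eta\in(0,1)$ there are $r,\theta,K_0$ with the following property. For all $K\ge K_0$, all instances, all boundaries and all $\delta$, with probability at least $1-\delta$ SurveyRank is correct and*

$$\tau\le\min\Big\{V_{\epsilon-\omega_\eta-\eta}(\delta),\ \frac{K\Lambda}{2\epsilon^2}\Big\}+\eta K\Lambda.$$

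### 6.3 Distribution-Dependent Lower Bound

Call an instance *$B$-regular* if its means lie in $[1/B,1-1/B]$ and each gap $p_a-p_{a+1}$ is either at most $B/K$ or at least $1/B$. This covers equally spaced means, tied means, and separated groups of either kind. For integer $B\geq2$, every instance becomes $B$-regular after each mean is rounded by at most $1/B$.

**Theorem 4.** *For all $\epsilon,\eta\in(0,1)$ and $B\ge2$ there is $K_0$ with the following property. Take any $B$-regular instance with $K\ge K_0$, any boundaries and any $\delta$. Every $(\epsilon,\delta)$-PAC algorithm, given the arms in uniformly random order, satisfies*

$$\mathbb P\Big(\tau\le\max\{V_{\epsilon+\gamma+\eta}(\delta),\ V_{\epsilon+\eta}(1)\}-\eta K\Lambda\Big)\le\delta+\eta.$$

*The bound with $V_{\epsilon+\eta}(1)$ also holds for $\epsilon=0$.*

Let $\tau^*$ be the least $T$ such that some $(\epsilon,\delta)$-PAC algorithm has $\mathbb P(\tau\le T)\ge1-\delta$ on the given instance, with the arms in random order. The algorithm may be tailored to the instance.

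**Corollary 1.** *Fix $\epsilon>0$ and $B$. Take a sequence of $B$-regular problems with $K\to\infty$ and arbitrary $\delta=\delta_K\le1/3$. Suppose that*

1. *$\lim_{\eta\to0}\limsup_K\omega_\eta=0$;*
2. *$\lim_{\eta\to0}\limsup_K\,(V_{\epsilon-\eta}(\delta)-V_{\epsilon+\eta}(\delta))/(K\Lambda)=0$;*
3. *either $\gamma\to0$ or $\log(1/\delta)=o(\log K)$.*

*Then $\tau^*=V_\epsilon(\delta)+o(K\Lambda)$.*

### 6.4 Remarks

- The bounds are close for most boundaries. On any instance, all but $(2s+1)/\sqrt\eta$ positions $\kappa$ satisfy $p_{\kappa-s}-p_{\kappa+1+s}\le\sqrt\eta$, by telescoping. Boundaries at these positions give $\omega_\eta,\gamma\le\sqrt\eta$.
- Condition 2 only excludes a jump, at $\epsilon$, of the monotone function $V_\epsilon/(K\Lambda)$.
- Theorem 2 is uniform in $\epsilon\geq0$ and allows arbitrarily small gaps. Theorems 3 and 4 fix $\epsilon$, and their $K_0$ is large.
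- The additive error $\eta K\Lambda$ can dominate when $V$ is small. Our results therefore do not subsume the finer logarithmic factors known for the best arm or a few best arms.

## 7 Examples

Let $p_a=Q(a/K)$, where $Q$ is nonincreasing with values in a compact subset of $(0,1)$. Let $\kappa_i=\lfloor t_iK\rfloor$ for fixed $0=t_0<\dots<t_c=1$. We take $K\to\infty$ and $\delta=\delta_K\le1/3$.

**A continuum of means.** Let $Q$ be Lipschitz and put $q_i=Q(t_i)$. Suppose $\epsilon>0$ and $Q(1)<q_i-\epsilon<q_i+\epsilon<Q(0)$ for $0<i<c$. Every fixed interval in the range of $Q$ contains $\Omega(K)$ means, so $\log\nu_i(x)\sim\log K$ in the interior of the forbidden sets. Corollary 1 gives, for every sequence $\delta_K$,

$$\tau^*\sim K\log\frac K\delta\ \sum_{i=1}^c\int_{t_{i-1}}^{t_i}\frac{dt}{\min\{d(Q(t),q_i-\epsilon),\ d(Q(t),q_{i-1}+\epsilon)\}}. \tag{3}$$

The first divergence is omitted for $i=c$, and the second for $i=1$.

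Take equally spaced means, one boundary at $1/2$, and small $\epsilon$. Then $H^*$ is about eight times the coefficient of $\log(K/\delta)$ in (3), before the other factors in (1) are counted.

**Separated clusters.** Let $Q$ be Lipschitz on each $(t_{i-1},t_i]$, with a jump larger than $\epsilon\ge0$ at each boundary. If $\log(1/\delta)=o(\log K)$, Theorems 2(b) and 4 give

$$\tau^*\sim\sum_a\frac{\log K}{\Delta^{\rm KL}(a)}.$$

So the sum in the lower bound of Katariya et al. is exactly the right one, but it multiplies $\log K$.

**The worst case.** Theorem 3 gives $\tau^*\le(1+o(1))\frac{K}{2\epsilon^2}\log\frac K\delta$ for all instances and all boundaries, including complete sorting.

Conversely, for $\epsilon<1/2$, take $Q=1/2$ in (3), except on arbitrarily short intervals at the two ends. The worst case for fixed quantiles is then at least $(1-o(1))K\log(K/\delta)/d(\frac12,\frac12+\epsilon)$. Here $d(\frac12,\frac12+\epsilon)=2\epsilon^2+O(\epsilon^4)$.

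## 8 Conclusion

For large collections, the cost of coarse ranking is set by KL-divergences to forbidden means, weighted by the logarithm of the number of forbidden arms. Under the conditions of Corollary 1, formula (2) is exact to first order.

Two cases remain open. One is a boundary gap that stays positive while $\log(1/\delta)$ is at least of order $\log K$. The other is the exact constant for a tolerance that shrinks polynomially in $K$.

## 9 Appendix

### 9.1 Preliminaries

Fix an infinite sequence of rewards for each arm, and let $\hat p_{a,n}$ be the mean of the first $n$. Let $Z_a$ be the least $u\ge0$ such that $n\,d(\hat p_{a,n},p_a)\le\beta_u(n)$ for all $n$. The $Z_a$ are independent, and $p_a\in\mathcal I_a(u)$ at all times if $u\ge Z_a$.

Variables of this kind are used by Jamieson et al. (2014). The peeling argument below is standard; see Garivier and Cappé (2011).

**Lemma 1.** *For $t,s>0$, we have $\mathbb P(\exists n\ge t:d(\hat p_{a,n},p_a)>s)\le2e^{-ts}$. Moreover, $\mathbb P(Z_a>u)\le e^{-u}$.*

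*Proof.* We may assume $0<p_a<1$. Let $z>p_a$ satisfy $d(z,p_a)=s$; if there is no such $z$, an upward deviation is impossible. When $\hat p_{a,n}\ge z$, the likelihood ratio of $z$ to $p_a$ is at least $e^{ns}$. By Ville's inequality, this happens for some $n\ge t$ with probability at most $e^{-ts}$. Downward deviations are symmetric.

Now put $\varrho=1+1/\Lambda$. If $\varrho^j\le n<\varrho^{j+1}$, then $j\le2\Lambda\log n$, so $e^{\phi(n)}\ge2(j+1)(j+2)$. For such $n$, the inequality $n\,d(\hat p_{a,n},p_a)>\beta_u(n)$ implies

$$d(\hat p_{a,n},p_a)>\varrho^{-j}\big(u+\log(2(j+1)(j+2))\big).$$

Block $j$ therefore contributes probability at most $e^{-u}/((j+1)(j+2))$. Sum over $j\ge0$. ∎

For a closed interval $I\subseteq[0,1]$, define $\rho(I)=|I|^2/\max_{t\in I}t(1-t)$, with $\rho=0$ for a point. If $I$ has endpoints $x$ and $y$, in either order, then

$$d(x,y)=\int_I\frac{|x-t|}{t(1-t)}\,dt. \tag{4}$$

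In particular, $d(x,y)$ grows when either endpoint moves outward.

**Lemma 2.** *Let $I$ have endpoints $x$ and $y$.*

1. *$d(x,y)\ge\rho(I)/2\ge2|I|^2$.*
2. *If $I\subseteq I'$, then $\rho(I)\le\rho(I')\le(|I'|/|I|)^2\rho(I)$.*
3. *$1/\rho(I)\le1+\frac43/d^*(x,y)$.*
4. *If $I\subseteq\mathcal I_a(u)$, then $N_a\rho(I)\le8\beta_u(N_a)$.*
5. *For each $s>0$, the function $1/d$ is uniformly continuous on $\{(x,y)\in[0,1]^2:|x-y|\ge s\}$.*

*Proof.* Part 1 follows from (4).

In part 2 the second inequality is immediate. For the first, suppose the maximizer $t^*$ of $t(1-t)$ on $I'$ lies to the right of $I=[x,y]$. Then $y(1-y)\ge(y/t^*)\,t^*(1-t^*)$, and $y/t^*\ge(y-x)/(t^*-x)\ge|I|/|I'|$. The case where $t^*$ lies to the left is symmetric, and the case $t^*\in I$ is trivial.

For part 3, if $|I|>1/2$ then $\rho(I)\ge1$. Otherwise one endpoint, say $y$, has $y(1-y)\ge\frac34\max_It(1-t)$. Then $d^*(x,y)\le d(x,y)\le|I|^2/(y(1-y))\le\frac43\rho(I)$.

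For part 4, one half of $I$ lies on one side of $\hat p_a$. Apply parts 1 and 2 to that half.

Part 5 follows from continuity on a compact set, with $1/\infty=0$. ∎

### 9.2 PAC Guarantee

#### Proof of Theorem 1 for PivotRank

Let $R_{a,i}=[p_{\kappa_i+1},p_a]$ if $a\le\kappa_i$, and $R_{a,i}=[p_a,p_{\kappa_i}]$ otherwise. Put

$$h_a=\frac1{\max(\min_{i<c}\rho(R_{a,i}),\ \epsilon^2)},\qquad H=\sum_ah_a.$$

By Lemma 2(2) and (3), $K/4\le H\le K+\frac43H^*$. Let $\mathcal E$ be the event that

$$Z_a\le\Lambda\ \text{ for all }a,\qquad Z_{\kappa_i}\le\ell\ \text{ for all }i<c,\qquad\sum_ah_aZ_a\le2H\ell.$$

The first two conditions each fail with probability at most $\delta/4$. Lemma 1 gives $\mathbb Ee^{Z_a/2}\le2$, so by convexity $\mathbb E\exp(\sum_a h_aZ_a/(2H))\le2$. The third condition thus fails with probability at most $2e^{-\ell}\le\delta/4$. Hence $\mathbb P(\mathcal E)\ge1-\delta$.

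Section 9.3 shows that the algorithm stops on $\mathcal E$. At that time one of two cases holds at each boundary $i$.

*Case 1: $y_i-x_i\le\epsilon$.* Then $p_a\ge p_b-\epsilon$ for all $a\in J_i$ and $b\notin J_i$. If some $a>\kappa_i$ is in $J_i$, then some $b\le\kappa_i$ is not, so $p_a\ge p_{\kappa_i}-\epsilon$. Symmetrically, every arm outside $J_i$ has mean at most $p_{\kappa_i+1}+\epsilon$.

*Case 2: $x_i>y'_i$ and $y_i<x'_i$.* If arm $\kappa_i$ were outside $J_i$, all $\kappa_i$ arms of $J_i$ would have means strictly above $p_{\kappa_i}$, which is impossible. So it is in $J_i$. Every arm outside $J_i$ then has mean strictly below $p_{\kappa_i}$, and $J_i=\{1,\dots,\kappa_i\}$.

In both cases boundary $i$ causes no error, so the ranking is correct. ∎

#### Proof of Theorem 1 for SurveyRank

Partition $[0,1]$ into $1/r$ *cells* of length $r$, and let $S_I$ be the set of arms with mean in cell $I$. Call arm $a$ *erratic* if $|\hat p_{a,n}-p_a|>r$ for some $n\ge n_0$.

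**Lemma 3.** *If $K$ is large in terms of $r$ and $\theta$, then with probability at least $1-\delta$ all of the following hold.*

- *(E1) $|\hat p_{a,n_1}-p_a|\le r$ for all $a$.*
- *(E2) Fewer than $m$ arms are erratic. In each $S_I$ of size at least $2m_0$, at most half of the arms are erratic.*
- *(E3) $Z_a\le\log(2|S_I|/(r\delta))$ for all $I$ and all $a\in S_I$.*

*Proof.* By Lemma 1, (E1) fails with probability at most $2Ke^{-2\Lambda}\le\delta/8$, and (E3) with probability at most $\delta/2$.

Arms are erratic independently, each with probability at most $\pi=2e^{-2r^2\theta\Lambda}$. Fix a set $S$ and an integer $s\ge\max(\theta|S|,m_0)$. For large $K$, the probability that $S$ contains $s$ erratic arms is at most

$$\binom{|S|}s\pi^s\le(e\pi/\theta)^s\le e^{-r^2\theta\Lambda s}\le e^{-2\Lambda}.$$

Apply this to the set of all arms and to each large $S_I$. Then (E2) fails with probability at most $(1+1/r)e^{-2\Lambda}\le\delta/4$. ∎

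Work on this event. By (E2), for all indices in range,

$$p_{j+m}-r\le z_{(j)}\le p_{j-m}+r. \tag{5}$$

If $a\in S_I$, every non-erratic arm of $S_I$ is counted in $\hat\nu(p_a)$. So $\hat\nu(p_a)\ge|S_I|$ by (E2), and $p_a\in\mathcal I_a(u(p_a))$ at all times by (E3). Therefore

$$p_a\notin F_a\quad\text{for every arm that ends unmeasured.} \tag{6}$$

Only erratic arms can have $v_a\ne z_a$. So the final rank of an unmeasured arm differs from its survey rank by less than $m$, and $v_{(j)}\ge z_{(j+m)}$. By (E1), measured arms satisfy $|v_a-p_a|\le3r$.

Let arm $a$ have final rank at most $\kappa_h$, where $h<c$. We show that $p_a\ge p_{\kappa_h}-\epsilon$. The claim for arms placed below a boundary is symmetric. We may assume $a>\kappa_h$, so some arm $b\le\kappa_h$ has final rank greater than $\kappa_h$.

- Suppose $a$ is unmeasured. Its index $i$ in step 3 is at most $h$. By (5) and (6), $p_a>z_{(\kappa_i-m)}-\epsilon+3r\ge p_{\kappa_h}-\epsilon$.
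- Suppose $a$ and $b$ are both measured. Since $v_a\ge v_b$, we get $p_a\ge p_b-6r\ge p_{\kappa_h}-\epsilon$.
- Suppose $a$ is measured and $b$ is not. The index $i'$ of $b$ in step 3 is at least $h$, and $v_a\ge v_{(\kappa_h)}\ge z_{(\kappa_h+m)}$. By (6),
$$p_{\kappa_h}\le p_b<z_{(\kappa_{i'}+1+m)}+\epsilon-3r\le v_a+\epsilon-3r\le p_a+\epsilon.\qquad∎$$

### 9.3 Sample Complexity

#### Proof of Theorem 2

Work on $\mathcal E$ and fix $\zeta\in(0,1/2]$. For a round at boundary $i$, we drop the index $i$ and put $G=\max(p_\kappa-p_{\kappa+1},\epsilon)$. Call the round *productive* if its main arm $a$ satisfies

$$\big(a\le\kappa\ \text{ and }\ L_a\le p_{\kappa+1}+\zeta G\big)\quad\text{or}\quad\big(a>\kappa\ \text{ and }\ U_a\ge p_\kappa-\zeta G\big).$$

**Lemma 4.** *In every round, the main arm $a$ satisfies*

$$\beta_\Lambda(N_a)/N_a\ge\rho([x,y])/8\ge\epsilon^2/2. \tag{7}$$

*In an unproductive round, the helper $b$ satisfies*

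$$N_b\le8\zeta^{-2}h_b\,\beta_{\ell+Z_b}(N_b). \tag{8}$$

*Proof.* By symmetry, suppose the upper side is selected. Then

$$\beta_\Lambda(N_a)/N_a\ge d(\hat p_a,x)\ge d(\hat p_{(\kappa)},x).$$

If the lower side is closed, then $y<x'\le\hat p_{(\kappa)}$, so $[x,y]\subseteq[x,\hat p_{(\kappa)}]$ and (7) follows. If it is open, the selection rule also gives

$$\beta_\Lambda(N_a)/N_a\ge d(\hat p_{(\kappa+1)},y). \tag{9}$$

One of $[x,\hat p_{(\kappa)}]$ and $[\hat p_{(\kappa+1)},y]$ contains half of $[x,y]$, so Lemma 2 again gives (7).

Next we show that the round is productive if $J\ne\{1,\dots,\kappa\}$. In that case $x\le p_{\kappa+1}$ and $y\ge p_\kappa$. If $a\le\kappa$, we are done because $L_a=x$. If $a>\kappa$ and $\hat p_a\ge p_\kappa$, we are also done.

In the remaining case, $x'\le\hat p_a<p_\kappa\le y$, so the lower side is open. Since $\hat p_{(\kappa+1)}\le\hat p_a$, inequality (9) gives $\beta_\Lambda(N_a)/N_a\ge d(\hat p_a,p_\kappa)$. This says that $U_a\ge p_\kappa$.

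An unproductive round therefore has $J=\{1,\dots,\kappa\}$, $b>\kappa$, and $U'_b=y'\ge x>p_{\kappa+1}+\zeta G$. So $I=[p_b,p_{\kappa+1}+\zeta G]$ lies in $\mathcal I_b(\ell+Z_b)$. This interval shares its left endpoint with $R_{b,i}$ and has length at least $\zeta\max(|R_{b,i}|,\epsilon)$. Hence $\rho(I)\ge\zeta^2/h_b$, and Lemma 2(4) gives (8). ∎

Let $h_a^{\rm KL}$ be the $a$th summand of $H^{\rm KL}$. By Lemma 2(1), $h_a^{\rm KL}\le2h_a$.

**Lemma 5.** *In a productive round, the main arm $a$ satisfies*

$$N_a\le32h_a\beta_\Lambda(N_a). \tag{10}$$

*If the means lie in $[1/B,1-1/B]$ and $\zeta\le\zeta_0(B)$, it also satisfies at least one of*

$$N_a\le(1+C_B\zeta)\,h_a^{\rm KL}\beta_\Lambda(N_a),\qquad N_a\le C_B\zeta^{-2}h_a\beta_{Z_a}(N_a). \tag{11}$$

*Proof.* By symmetry take $a\le\kappa$, and write $R=[p_{\kappa+1},p_a]$.

If $|R|\ge2\zeta G$, the wide interval of $a$ contains half of $R$, so $N_a\rho(R)\le32\beta_\Lambda(N_a)$.

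Otherwise $G=\epsilon$ and $|R|<\epsilon<y-x$. We always have $x\le p_\kappa$ and $y\ge p_{\kappa+1}$, so $R$ meets $[x,y]$. Hence $\rho(R)\le\rho(R\cup[x,y])\le4\rho([x,y])$, and (7) gives the same bound. Combining it with the second inequality of (7) proves (10).

For (11), put $D=d(p_a,p_{\kappa+1})$. By (4), $2|R|^2\le D\le B|R|^2$. If $D\le\epsilon^2/2$, then $h_a^{\rm KL}=2/\epsilon^2$ and (7) suffices. Otherwise $1/D\le h_a^{\rm KL}$ and $G\le\sqrt{2B}\,|R|$, and there are two cases.

If $\hat p_a<p_a-\zeta|R|$, then $2\zeta^2|R|^2N_a\le\beta_{Z_a}(N_a)$. Since $|R|^{-2}\le B/D\le2Bh_a$, the second bound in (11) follows.

If $\hat p_a\ge p_a-\zeta|R|$, then for small $\zeta$, productivity and (4) give

$$\beta_\Lambda(N_a)/N_a\ge d(p_a-\zeta|R|,\ p_{\kappa+1}+\zeta G)\ge D-C_B\zeta|R|^2\ge(1-C_B\zeta)D.$$

This yields the first bound. ∎

We now count rounds. Take $\zeta=1/2$ for part (a), and $\zeta=\zeta_0(B)/k$ for part (b), where constants may depend on $B$.

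Each of (8), (10) and (11) has the form $N\le A\beta_u(N)$ with $A\le C\Lambda H$ and $u\le2\Lambda$. Since $\beta_u(N)\le C\Lambda\sqrt N$, this forces $N\le C\Lambda^4H^2$, and so $\phi(N)\le C\lambda$. Thus

$$N\le A(u+C\lambda).$$

An arm is the main arm at most once for each value of its count. It is the helper at most $k$ times for each value. By (8) and the third condition of $\mathcal E$, the number of unproductive rounds is at most $Ck\zeta^{-2}H(\ell+\lambda)$. Also, $\tau$ is at most $K$ plus $(1+1/k)$ times the number of rounds.

For part (a), (10) gives

$$\tau\le CH(\Lambda+\lambda)+CkH(\ell+\lambda).$$

Now use $k\ell\le2\Lambda$ and $k\lambda\le k^2+\lambda^2\le4\Lambda+\lambda^2$.

For part (b), (4) gives $K/4\le H\le C_BH^{\rm KL}$. Then (11) gives

$$\tau\le H^{\rm KL}\big(\Lambda+C_B\Lambda/k+C_Bk^3(\ell+\lambda)\big).$$

Substituting the value of $k$ completes the proof. ∎

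#### Proof of Theorem 3

Choose $r$ small in terms of $\epsilon$ and $\eta$, with $18r\le\epsilon$ and $9r<\eta$. Then choose $\theta$ to be a small constant multiple of $\eta r^3$. Finally choose $K_0$ large, so that in particular $2m\le\lfloor\eta K\rfloor$. Work on the event of Lemma 3, and put $\epsilon'=\epsilon-\omega_\eta-\eta$.

*The estimated counts.* We claim that

$$\hat\nu(x)\le(2m_0+2/\theta)\big(1+\#\{b:|p_b-x|\le4r\}\big). \tag{12}$$

If every arm counted in $\hat\nu(x)$ was measured in step 2, this follows from (E1). Otherwise at least $2m$ survey estimates lie within $3r$ of $x$. Then at least $m\ge\theta K$ means lie within $4r$ of $x$, while $\hat\nu(x)\le2m_0+2K$.

*Exceptional arms.* Define $f^-(j)=p_{\kappa_{g(j)}}$, replaced by $-2$ if $g(j)=c$. Define $f^+(j)=p_{\kappa_{g(j)-1}+1}$, replaced by $3$ if $g(j)=1$. Call a rank $j$ *smooth* if $3m<j\le K-3m$ and the three differences

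$$p_{j-3m}-p_{j+3m},\qquad f^-(j-m)-f^-(j),\qquad f^+(j)-f^+(j+m)$$

are at most $r$. All three sequences are monotone and bounded. By telescoping, only $O(m/r)$ ranks are not smooth.

Step 2 measures at most $4m+2m/r$ arms. Indeed, a cell containing an estimate with fewer than $2m$ neighbours contains fewer than $2m$ estimates.

Call an arm *exceptional* if it is erratic, is measured in step 2, or has a survey rank that is not smooth. These arms cost $O(mn_1/r)=O(\theta K\Lambda/r^3)$ in total, which is at most $\eta K\Lambda/2$.

*The other arms.* Let $a$ be non-exceptional, with survey rank $j$. By (5), $|z_a-p_j|\le2r$, so $|\hat p_{a,n}-p_j|\le4r$ for all $n\ge n_0$. The arm is pulled at count $n\in[n_0,n_1)$ only if some $x\in F_a$ satisfies

$$n\le\beta_{u(x)}(n)/d(\hat p_{a,n},x). \tag{13}$$

By symmetry, suppose $x$ is in the lower part of $F_a$. Then $i=g(j-m)<c$, and $g(j)<c$ by smoothness. By (5), $x\le p_{\kappa_i-2m}-\epsilon+4r$. Since $\kappa_i\ge j-m$, smoothness and the definition of $\omega_\eta$ give

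$$x\le p_j-\epsilon+5r,\qquad x+4r\le f^-(j)+\omega_\eta-\epsilon+9r<f^-(j)-\epsilon'. \tag{14}$$

From here on, implied constants depend on $r$ and $\theta$. The first inequality in (14) gives $d(\hat p_{a,n},x)\ge2(\epsilon-9r)^2$. Also $\beta_{u(x)}(n)\le\Lambda+O(\log\Lambda)$. For small $r$, (13) yields

$$n\le\Lambda/(2\epsilon^2)+\eta\Lambda/8+O(\log\Lambda).$$

Now suppose $\epsilon'>0$, and put $x^\circ=\max(x-4r,0)$. By (14), $x^\circ\in\Phi^-_{g(j)}(\epsilon')$. Moreover, every arm with mean within $4r$ of $x$ is counted by $\nu_{g(j)}(x^\circ)$ at tolerance $\epsilon'$. By (12) and Lemma 2(5), for small $r$,

$$\beta_{u(x)}(n)\le\log\frac{\nu_{g(j)}(x^\circ)}\delta+O(\log\Lambda),\qquad\frac1{d(\hat p_{a,n},x)}\le\frac1{d(p_j,x^\circ)}+\frac\eta8.$$

So $n$ exceeds the $j$th summand of $V_{\epsilon'}(\delta)$ by at most $\eta\Lambda/8+O(\log\Lambda)$.

For large $K$, the final count of $a$ is therefore at most $\eta\Lambda/2$ plus the smaller of that summand and $\Lambda/(2\epsilon^2)$. Distinct arms have distinct survey ranks, so summing proves the theorem. ∎

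### 9.4 Lower Bound

Include the random ordering in the algorithm, which then treats all labels symmetrically. We handle the two bounds together. Let $(\epsilon',\delta')$ be either $(\epsilon+\gamma+\eta/2,\ \delta)$ or $(\epsilon+\eta/2,\ 1)$. The target is $V_{\epsilon'+\eta/2}(\delta')$, which is at most $T=K\Lambda/\eta^2$.

Constants $C$ depend only on $\eta$ and $B$. Take cells of a length $r<\min(1/B,\eta/2)$ that is small in terms of $\eta$ and $B$. For each cell $I$, let $x_I$ be the mean of some arm of $S_I$, or the midpoint of $I$ if $S_I$ is empty. Put

$$w_I=\log\frac{1+|S_I|}{\delta'}\in[0,\Lambda],\qquad\psi_i^\pm(t)=\max_{I\subseteq\Phi_i^\pm(\epsilon')}\frac{w_I}{d(t,x_I)},\qquad\psi_i=\max(\psi_i^-,\psi_i^+).$$

Empty maxima are $0$. Lemma 6 shows that placing an arm of mean $t$ in cluster $i$ costs about $\psi_i(t)$. Lemma 7 shows that no correct ranking is cheaper than the true one.

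**Lemma 6.** *Let $n=w_I/d(p_a,x_I)-\eta\Lambda/4$. Let $E_{a,I}$ be the event that the output is correct, $\tau\le T$, $N_a\le n$, and $a$ is placed in a cluster $i$ with $I\subseteq\Phi_i(\epsilon')$. Then $\mathbb P_p(E_{a,I})\le C\Lambda^{-1/2}$.*

*Proof.* Assume $E=E_{a,I}$ is nonempty. By correctness, $p_a$ is at distance at least $\eta/2$ from $I$. So $a\notin S_I$, $d(p_a,x_I)\ge\eta^2/2$, and $n\le2\Lambda/\eta^2$.

Since $n\ge0$, we also have $d(p_a,x_I)\le4/\eta$. As $p_a\in[1/B,1-1/B]$, the point $x_I$ is at distance at least $1/C$ from $0$ and $1$. For small $r$, the same holds for all of $I$.

*Symmetry.* Let $W=S_I\cup\{a\}$. For $b\in W$, let $A_b$ be the event that the algorithm stops and $b$ is the only member of $W$ placed in a cluster $i$ with $I\subseteq\Phi_i(\epsilon')$. The sets $\Phi_i$ always refer to $p$. The events $A_b$ are disjoint, and $E\subseteq A_a$.

Let $p'$ be $p$ with $p_a$ replaced by $x_I$. We claim that

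$$\sum_{b\in W}\mathbb P_{p'}(A_b)\le\delta'.$$

For $\delta'=1$ this follows from disjointness. In the other case, changing one mean gives $p'_{(\kappa_i)}\ge p_{\kappa_i}-\gamma$ and $p'_{(\kappa_i+1)}\le p_{\kappa_i+1}+\gamma$. Each $A_b$ is then an error under $p'$, and the claim follows from the PAC property.

Let $p^b$ be $p'$ with entries $a$ and $b$ exchanged. By symmetry, $\mathbb P_{p^b}(A_a)=\mathbb P_{p'}(A_b)$. Let $\Gamma_b$ be the log-likelihood ratio of $p$ to $p^b$ at the stopping time, and let $\bar\Gamma$ be its average over $b\in W$. A change of measure and convexity give

$$\delta'\ge\sum_{b\in W}\mathbb E_p\big[\mathbf 1_Ee^{-\Gamma_b}\big]\ge|W|\,\mathbb E_p\big[\mathbf 1_Ee^{-\bar\Gamma}\big]. \tag{15}$$

Only arms $a$ and $b$ contribute to $\Gamma_b$.

*The contribution of $a$.* Its mean under $p^b$ is within $r$ of $x_I$. On $E$ it therefore contributes at most $n\,d(p_a,x_I)+M+Crn$. Here $M\ge0$ is the maximum, up to time $n$, of the centred log-likelihood ratio of $p_a$ to $x_I$. The increments are bounded by $C$, so Doob's inequality gives $\mathbb EM\le C\sqrt\Lambda$.

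*The contribution of $b\in S_I$.* Put $\chi_b=(p_b-x_I)^2/(x_I(1-x_I))$. Under $p_b$, the one-sample likelihood ratio of $p_b$ to $x_I$ has mean $1+\chi_b\le e^{\chi_b}$. By Ville's inequality, arm $b$ contributes at most $N_b\chi_b+Y_b$, where $Y_b\ge0$ and $\mathbb P(Y_b>y)\le e^{-y}$.

Since $r<1/B$, regularity shows that the means in $I$ span at most $\min(r,B|S_I|/K)$. So $\chi_b\le Cr|W|/K$. On $E$ we have $\sum_bN_b\le T$, and hence $|W|^{-1}\sum_bN_b\chi_b\le Cr\Lambda$.

*Conclusion.* Put $Y=M+|W|^{-1}\sum_{b\in S_I}Y_b$, so that $\mathbb EY\le C\sqrt\Lambda$. On $E$,

$$\bar\Gamma\le w_I-\eta^3\Lambda/8+Cr\Lambda+Y.$$

Choose $r$ with $Cr\le\eta^3/32$. Since $e^{w_I}=|W|/\delta'$, inequality (15) gives

$$\mathbb P_p\big(E,\ Y\le\eta^3\Lambda/32\big)\le e^{-\eta^3\Lambda/16}.$$

Markov's inequality for $Y$ finishes the proof. ∎

**Lemma 7.** *If a correct ranking places each arm $a$ in cluster $\hat g(a)$, then $\sum_a\psi_{\hat g(a)}(p_a)\ge\sum_a\psi_{g(a)}(p_a)$.*

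*Proof.* Suppose the ranking places a mean $s$ in cluster $i$ and a mean $t>s$ in a cluster $j>i$. Exchanging them keeps the ranking correct. Finitely many such exchanges give every cluster its true collection of means. It therefore suffices to show

$$\psi_i(t)+\psi_j(s)\le\psi_i(s)+\psi_j(t). \tag{16}$$

The interval $[s,t]$ lies above $\Phi_i^-(\epsilon')\supseteq\Phi_j^-(\epsilon')$ and below $\Phi_j^+(\epsilon')\supseteq\Phi_i^+(\epsilon')$. On this interval the functions $\psi^-$ are nonincreasing and the functions $\psi^+$ are nondecreasing. Also $\psi_j^-\le\psi_i^-$ and $\psi_i^+\le\psi_j^+$. Hence

$$\max\{\psi_i^-(t)+\psi_j^+(s),\ \psi_i^+(t)+\psi_j^-(s)\}\le\psi_i^-(s)+\psi_j^+(t).$$

This settles (16) when the maxima on its left side are attained with different signs. For equal signs, by symmetry, it is enough to show that $\psi_i^--\psi_j^-$ is nonincreasing on $[s,t]$.

This is clear if $\Phi_j^-(\epsilon')$ contains no cell, or contains the same cells as $\Phi_i^-(\epsilon')$. Otherwise the difference, as a function of $y\in[s,t]$, is a maximum of minima of terms

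$$\Big(\frac w{d(y,x)}-\frac{w'}{d(y,x')}\Big)_+=\frac1{d(y,x)}\Big(w-w'\,\frac{d(y,x)}{d(y,x')}\Big)_+,$$

with $w,w'\ge0$ and $0<x'<x<y$. Now

$$\log\frac{d(y,x)}{d(y,x')}=-\int_{x'}^x\frac{y-z}{z(1-z)\,d(y,z)}\,dz.$$

The ratio $d(y,z)/(y-z)$ increases with $y$, because $d(\cdot,z)$ is convex and vanishes at $z$. So $d(y,x)/d(y,x')$ increases with $y$, and each term above is nonincreasing. ∎

#### Proof of Theorem 4

Call arm $a$ *cheap* if $E_{a,I}$ occurs for some $I$. By Lemma 6, the expected number of cheap arms is at most $CK/(r\sqrt\Lambda)$. For large $K$, with probability at least $1-\delta-\eta$, the output is correct and at most $\eta^3K/8$ arms are cheap. Work on this event. If $\tau>T$, we are done.

Otherwise every arm that is not cheap has $N_a\ge\psi_{\hat g(a)}(p_a)-\eta\Lambda/4$. Every arm has $\psi_{\hat g(a)}(p_a)\le2\Lambda/\eta^2$. By Lemma 7,

$$\tau\ge\sum_a\psi_{g(a)}(p_a)-\eta K\Lambda/2. \tag{17}$$

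It remains to compare this sum with $V$. Fix $a$, put $i=g(a)$, and take $x\in\Phi_i^-(\epsilon'+\eta/2)$; the other side is symmetric. Compute $\nu_i(x)$ at this tolerance.

The cells meeting $[x,\ p_{\kappa_i}-\epsilon'-\eta/2)$ lie in $\Phi_i^-(\epsilon')$, and there are at most $1/r$ of them. One of them therefore has $1+|S_I|\ge r\nu_i(x)$. It also has $x-r\le x_I<p_a$. For small $r$, Lemma 2(5) gives $1/d(p_a,x_I)\ge1/d(p_a,x)-\eta/8$. Since $d(p_a,x)\ge2\eta^2$,

$$\psi_i(p_a)\ge\frac{\log(\nu_i(x)/\delta')}{d(p_a,x)}-\frac{\log(1/r)}{2\eta^2}-\frac{\eta\Lambda}8.$$

Take the supremum over $x$ and substitute in (17). For large $K$ this gives $\tau>V_{\epsilon'+\eta/2}(\delta')-\eta K\Lambda$. ∎

#### Proof of Corollary 1

Theorem 3 bounds $\tau^*$ from above. For $\eta<1/3$ we have $\delta+\eta<1-\delta$, so Theorem 4 bounds it from below. If $\gamma\to0$, use the first term in that theorem. Otherwise use the second, together with

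$$V_{\epsilon+\eta}(\delta)-V_{\epsilon+\eta}(1)\le\frac{K\log(1/\delta)}{2\epsilon^2}=o(K\Lambda).$$

Let $K\to\infty$ and then $\eta\to0$, and apply conditions 1 and 2. ∎
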